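\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\markov}{\leftrightarrow}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{A Short Proof of the Capacity Theorem for Discrete Degraded Relay Channels with Unreliable Helpers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Steinberg determined the capacity region of the finite-alphabet, physically degraded relay channel in which an extra link from the relay to the destination, the helper, may be absent. A short, self-contained proof of this theorem is given. The direct part uses one random codebook, with no binning, no typical sets and no elimination of auxiliary rates. It has four kinds of error event, one for each inequality of the region, and one elementary estimate covers them all. The converse rests on four one-line applications of the chain rule. The bound on the auxiliary alphabet is lowered from $|\mathcal X||\mathcal X_1|+2$ to $|\mathcal X|+1$, where $\mathcal X$ and $\mathcal X_1$ are the input alphabets of the source and the relay.
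\end{abstract}

\section{Introduction}
\label{sec:introduction}
In the relay channel (RC) of van der Meulen~\cite{vdM}, a source communicates with a destination while a third node listens and transmits on their behalf. Cover and El Gamal~\cite{CEG} found the capacity of the physically degraded RC. In their scheme the relay decodes each block of data, and sends a bin index of it during the next block.

Such schemes count on every cooperation link being available. Links that may fail without the transmitters' knowledge were studied for broadcast and multiple access channels in~\cite{St14,HS,IS}. Steinberg~\cite{St24} posed the question for an RC whose relay has a second, unreliable link to the destination, and found the capacity region in the degraded case. His direct part combines superposition coding with two binning schemes, one for each link of the relay.

This paper gives a simpler proof of that theorem~\cite[Thm.~1]{St24}, with a smaller auxiliary alphabet. We regard the helper's input as one more component of the satellite codeword, which the relay transmits a block late. The helper then needs neither bins nor a separate channel decoder. Every decision in the scheme compares the true codeword with freshly drawn rivals, so one use of Markov's inequality handles all of them. The Gaussian example of~\cite{St24} is not revisited.

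The tools are classical. Superposition coding is due to Cover~\cite{Cover}. Block-Markov coding without bins, with decisions based on two adjacent blocks, goes back to Carleial~\cite{Carleial}, and backward decoding to Willems and van der Meulen~\cite{WvdM}; see~\cite{KGG} for their use in relaying. Our error estimate is a conditional form of the random coding bounds in~\cite{Shannon,PPV}. The converse uses the same cuts as~\cite{St24}, with an auxiliary variable of Gallager's type~\cite{Gallager}.

The closest coding schemes are those for the relay broadcast channel in~\cite{BP,WWM}, which also combine superposition with backward decoding. In fact, the inner bound of Wang, Wu and Ma~\cite[Thm.~1]{WWM} yields the direct part when, in the notation below, their $V$ is $X_1$, their relay input is $(X_1,X_2)$, and their receivers observe $Y$ and $(Y,Y_2)$. Our code can be viewed as a reduced form of theirs. No coding theorem from these or other works is used in the proof.

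\section{Problem Formulation}
\label{sec:formulation}
The model is that of~\cite{St24}. Alphabets are finite and logarithms are to base~2. A memoryless RC $P(y,y_1|x,x_1)$ has inputs $x$ at the source and $x_1$ at the relay, and outputs $y$ at the destination and $y_1$ at the relay. It is \emph{degraded} if
\begin{equation}
P(y,y_1|x,x_1)=P(y_1|x,x_1)P(y|x_1,y_1).
\label{eq:degraded}
\end{equation}
The \emph{helper} is a separate memoryless channel $P(y_2|x_2)$ from the relay to the destination, with capacity $C_1=\max_{P_{X_2}}I(X_2;Y_2)$. Only the destination knows whether the output of this channel arrives.

\begin{definition}
An $(n,\nu,\nu',\epsilon)$ code consists of an encoder $f:[1:\nu]\times[1:\nu']\to\mathcal X^n$, relay maps $g_i:\mathcal Y_1^{i-1}\to\mathcal X_1\times\mathcal X_2$ for $i\in[1:n]$, and decoders $\phi,\phi'$ with
\begin{align*}
\Pr\{\phi(Y^n)\ne M\}&\le\epsilon,\\
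\Pr\{\phi'(Y^n,Y_2^n)\ne(M,M')\}&\le\epsilon.
\end{align*}
Here $(M,M')$ is uniform on $[1:\nu]\times[1:\nu']$. Given its value $(m,m')$, the outputs have the law
\begin{equation}
\prod_{i=1}^n P(y_i,y_{1,i}|x_i,x_{1,i})\,P(y_{2,i}|x_{2,i}),
\label{eq:law}
\end{equation}
where $x^n=f(m,m')$ and $(x_{1,i},x_{2,i})=g_i(y_1^{i-1})$.
\end{definition}

A pair of nonnegative rates $(R,R')$ is \emph{achievable} if, for each $\epsilon>0$, $(n,\lceil2^{nR}\rceil,\lceil2^{nR'}\rceil,\epsilon)$ codes exist for all large $n$. The closure of the achievable set is the capacity region $\mathcal C$.

\section{Main Result}
\label{sec:main}
Consider distributions $P(u,x,x_1)P(y,y_1|x,x_1)$, so that $U\markov(X,X_1)\markov(Y,Y_1)$ is a Markov chain. Denote by $\mathcal R(C_1)$ the set of nonnegative pairs that satisfy, for some such distribution,
\begin{subequations}
\label{eq:region}
\begin{align}
R&\le I(U,X_1;Y),\\
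R+R'&\le I(X;Y_1|X_1),\\
R+R'&\le I(U,X_1;Y)+I(X;Y_1|U,X_1),\label{eq:region_c}\\
R+R'&\le I(X,X_1;Y)+C_1.
\end{align}
\end{subequations}

\begin{theorem}
\label{theo:main}
For every finite-alphabet degraded RC with an unreliable helper of capacity $C_1$,
\[
\mathcal C=\mathcal R(C_1).
\]
The region does not change if $U$ is restricted to $|\mathcal U|\le|\mathcal X|+1$.
\end{theorem}

\noindent
This is~\cite[Thm.~1]{St24}, where the alphabet bound is $|\mathcal X||\mathcal X_1|+2$. We prove it in Section~\ref{sec:proof}.

\noindent
{\bf Discussion}:
\begin{enumerate}
\item Two classical theorems are extreme cases. For $R'=0$ the choice $U=X$ is optimal and gives the capacity of the degraded RC~\cite{CEG}. For $|\mathcal X_1|=1$ and $C_1\ge\log|\mathcal X|$, the only bounds left are $R\le I(U;Y)$ and $R+R'\le I(U;Y)+I(X;Y_1|U)$, those of the degraded broadcast channel~\cite{Gallager}. Any proof must cover both cases.
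\item The direct part in~\cite{St24} draws a new codebook for each block, partitions both message sets, lists eight error events for typicality decoders, and eliminates two bin rates. The scheme of~\cite{WWM}, built for a more general model, has a new codebook for each block and five error events, and relies on the packing and Markov lemmas and on Fourier--Motzkin elimination. The proof below has one codebook, explicit rates and four error events, all bounded by Lemma~\ref{lem:rivals}.
\end{enumerate}

\section{Proof of Theorem~\ref{theo:main}}
\label{sec:proof}
Write
\begin{align*}
I_1&=I(U,X_1;Y), & I_3&=I(X;Y_1|U,X_1),\\
I_2&=I(X;Y_1|X_1), & I_4&=I(X;Y|U,X_1)+C_1.
\end{align*}
The Markov chain gives $I_1+I_4=I(X,X_1;Y)+C_1$, so~\eqref{eq:region} reads
\begin{equation}
R\le I_1,\qquad R+R'\le\min\{I_2,\,I_1+I_3,\,I_1+I_4\}.
\label{eq:short}
\end{equation}

\subsection{Converse part of Theorem~\ref{theo:main}}
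Let $(R,R')$ be achievable, and take codes whose error probabilities vanish as $n\to\infty$. Put $W=(M,M')$ and $Z_i=(Y_i,Y_{1,i})$. By~\eqref{eq:law}, $Y_2^n$ is obtained by passing $X_2^n$, a function of $Z^n$, through an independent memoryless channel. Hence
\begin{gather*}
H(W|Z^n)\le H(W|Y^n,Y_2^n),\\
I(W;Y_2^n|Y^n)\le I(X_2^n;Y_2^n)\le nC_1.
\end{gather*}
By Fano's inequality, $H(M|Y^n)$ and $H(W|Y^n,Y_2^n)$ are $o(n)$. Therefore, up to terms $o(n)$,
\begin{equation}
\begin{gathered}
nR\le I(M;Y^n),\qquad nR'\le I(M';Z^n|M),\\
n(R+R')\le\min\{I(W;Z^n),\,I(W;Y^n)+nC_1\}.
\end{gathered}
\label{eq:fano}
\end{equation}

Let $Q$ be an independent uniform time in $[1:n]$, and let $X$, $X_1$ and $Z=(Y,Y_1)$ be the symbols at time $Q$. Set
\[
U=(Q,M,Z^{Q-1}),\qquad T=(U,M').
\]
Then $X_1$ is a function of $(Q,Z^{Q-1})$ and $X$ is a function of $T$. Given $T$, the output $Z$ has the law $P(\cdot|X,X_1)$. In particular, $U\markov(X,X_1)\markov Z$. These facts and the chain rule give
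\begin{align*}
\tfrac1n I(M;Y^n)&=I(M;Y|Q,Y^{Q-1})\le I(U;Y)=I_1,\\
\tfrac1n I(W;Y^n)&=I(W;Y|Q,Y^{Q-1})\\
 &\le I(T;Y)=I(X,X_1;Y),\\
\tfrac1n I(W;Z^n)&=I(W;Z|Q,Z^{Q-1})\\
 &\le I(T;Z|X_1)=I(X;Z|X_1)=I_2,\\
\tfrac1n I(M';Z^n|M)&=I(T;Z|U)=I(X;Z|U,X_1)=I_3.
\end{align*}
The equalities with $I_2$ and $I_3$ hold because~\eqref{eq:degraded} implies $(U,X)\markov(X_1,Y_1)\markov Y$. Substitute in~\eqref{eq:fano}, and add its first two bounds to get~\eqref{eq:region_c}. This proves~\eqref{eq:region} up to $o(1)$, for a distribution that depends on $n$.

Next we reduce the alphabet of $U$, starting from any $P(u,x,x_1)$. Fix $x_1$ of positive probability. Keep the laws $P(x|u,x_1)$, and vary the weights $\lambda_u=P(u|x_1)\ge0$ while holding fixed the $|\mathcal X|+1$ quantities
\begin{gather*}
\sum_u\lambda_uP(x|u,x_1),\quad x\in\mathcal X,\\
\sum_u\lambda_uH(Y|U=u,X_1=x_1).
\end{gather*}
The first $|\mathcal X|$ constraints force $\sum_u\lambda_u=1$, so the feasible weights form a nonempty polytope. Move to a vertex that maximizes $\sum_u\lambda_uH(Y_1|U=u,X_1=x_1)$. A vertex has no more nonzero coordinates than there are equality constraints, so at most $|\mathcal X|+1$ values of $u$ remain.

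Do this for every $x_1$. Since $U$ appears in~\eqref{eq:region} only together with $X_1$, the remaining values can be labelled from $[1:|\mathcal X|+1]$ separately for each $x_1$. We have preserved $P(x,x_1)$ and $H(Y|U,X_1)$, and have not decreased
\[
I_3=H(Y_1|U,X_1)-H(Y_1|X,X_1).
\]
Thus no bound in~\eqref{eq:region} has decreased, which proves the alphabet bound.

The reduced distributions lie in a compact set, on which the bounds are continuous. Passing to a convergent subsequence shows that $(R,R')\in\mathcal R(C_1)$, and likewise that $\mathcal R(C_1)$ is closed. Hence $\mathcal C\subseteq\mathcal R(C_1)$.\done

\subsection{Direct part of Theorem~\ref{theo:main}}
Bold letters denote sequences of length $n$, and $P^n$ denotes the $n$-fold product of the indicated single-letter law. All error events will be bounded by the following lemma.

\begin{lemma}
\label{lem:rivals}
Let $(\bm S,\bm A,\bm O)$ consist of $n$ independent copies of a finite-valued triple $(S,A,O)$. Put $I=I(A;O|S)$ and fix $0<\theta<1$. Let $\bm A_1,\dots,\bm A_J$, with $J\le2^{n\theta I}-1$, be sequences each of which has the conditional law $P^n_{A|S}(\cdot|\bm S)$ given $(\bm S,\bm A,\bm O)$. They may depend on one another. Then
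\[
\Pr\{P^n(\bm O|\bm S,\bm A_t)\ge P^n(\bm O|\bm S,\bm A)\text{ for some }t\}\le\delta_n,
\]
where $\delta_n\to0$ depends only on $\theta$ and the law of $(S,A,O)$.
\end{lemma}

\noindent\emph{Proof:}
If $I=0$ then $J=0$, so assume $I>0$. Let
\[
\Lambda=\log\frac{P^n(\bm O|\bm S,\bm A)}{P^n(\bm O|\bm S)},
\]
a sum of $n$ i.i.d.\ terms of mean $I$. Given $(\bm S,\bm A,\bm O)$, the variable $P^n(\bm O|\bm S,\bm A_t)$ has mean $P^n(\bm O|\bm S)$. By Markov's inequality, it reaches $P^n(\bm O|\bm S,\bm A)$ with conditional probability at most $2^{-\Lambda}$. Fix $\eta\in(\theta,1)$. By the union bound we may take
\[
\delta_n=\Pr\{\Lambda\le n\eta I\}+2^{-n(\eta-\theta)I},
\]
which tends to zero by the law of large numbers.\done

\subsubsection{Code construction}
Fix $(R,R')$ and a distribution satisfying~\eqref{eq:short}. Adjoin an independent input--output pair $(X_2,Y_2)$ of the helper, with $I(X_2;Y_2)=C_1$. Then
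\[
I_4=I(X,X_2;Y,Y_2|U,X_1).
\]
As in~\cite[Remark~1]{St24}, some bits of $m'$ may travel with $m$. Accordingly, set $r=\min\{R+R',I_1\}$ and $r'=R+R'-r$. Then $R\le r$, and
\begin{equation}
r\le I_1,\quad r+r'\le I_2,\quad r'\le I_3,\quad r'\le I_4.
\label{eq:rates}
\end{equation}
The last two bounds are trivial if $r'=0$. Otherwise $r=I_1$, and they follow from~\eqref{eq:short}.

Fix $\gamma\in(0,1)$. We show that $(\gamma R,\gamma R')$ is achievable. Choose $\theta<1$ and an integer $B\ge2$ with $\theta(B-1)/B>\gamma$. A transmission of length $N$ is divided into $B$ blocks of length $n=\lfloor N/B\rfloor$, and leftover symbols are ignored. Put $K=2^{\lfloor n\theta r\rfloor}$ and $L=2^{\lfloor n\theta r'\rfloor}$. For $j,k\in[0:K-1]$ and $l\in[0:L-1]$, draw the following words, each with fresh randomness:
\begin{align*}
\bm x_1(j)&\sim P^n_{X_1},\\
\bm u(j,k)&\sim P^n_{U|X_1}(\cdot|\bm x_1(j)),\\
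\bm x(j,k,l)&\sim P^n_{X|UX_1}(\cdot|\bm u(j,k),\bm x_1(j)),\\
\bm x_2(l)&\sim P^n_{X_2}.
\end{align*}
This codebook serves all the blocks.

\subsubsection{Coding}
Write $m$ with $\lceil N\gamma R\rceil$ bits, followed by $m'$ with $\lceil N\gamma R'\rceil$ bits. Pad this string with zeros and cut it into the binary expansions of
\[
k_1,\dots,k_{B-1}\in[0:K-1],\quad l_1,\dots,l_{B-1}\in[0:L-1],
\]
in this order. For large $N$ the string fits, since $R+R'=r+r'$, and $m$ lies within the $k$'s, since $R\le r$. The indices $k_0,l_0,k_B,l_B$, and all estimates of them, are set to $0$. A superscript $(b)$ marks an output in block $b\in[1:B]$.

\noindent
{\bf Encoder}: The word sent in block $b$ is $\bm x(k_{b-1},k_b,l_b)$.

\noindent
{\bf Relay}: Holding estimates $j=\hat k_{b-1}$ and $\hat l_{b-1}$, the relay sends $\bm x_1(j)$ and $\bm x_2(\hat l_{b-1})$ in block $b$. If $b<B$, it then takes for $(\hat k_b,\hat l_b)$ a pair $(k,l)$ that maximizes
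\begin{equation}
P^n\big(\bm y_1^{(b)}\,\big|\,\bm x(j,k,l),\bm x_1(j)\big).
\label{eq:relay}
\end{equation}

\subsubsection{Decoding at the destination}
The second decoder is the first one with one added step.

\noindent
{\bf Helper absent}: For $b=B,B-1,\dots,2$, take for $\tilde k_{b-1}$ an index $j$ that maximizes
\begin{equation}
P^n\big(\bm y^{(b)}\,\big|\,\bm u(j,\tilde k_b),\bm x_1(j)\big).
\label{eq:absent}
\end{equation}
Read $m$ from these indices.

\noindent
{\bf Helper present}: Find the $\tilde k_b$ as above. Then, for each $b\in[1:B-1]$, put $(j,k)=(\tilde k_{b-1},\tilde k_b)$ and take for $\tilde l_b$ an index $l$ that maximizes
\begin{equation}
P^n\big(\bm y^{(b)}\,\big|\,\bm x(j,k,l),\bm x_1(j)\big)\,
P^n\big(\bm y_2^{(b+1)}\,\big|\,\bm x_2(l)\big).
\label{eq:present}
\end{equation}
Read $(m,m')$ from all the indices.

\begin{table*}[t]
\centering
\caption{The four applications of Lemma~\ref{lem:rivals}, when the true indices are $(j,k,l)$}
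\label{tab:events}
\begin{tabular}{lllcccc}
\toprule
Decision & Wrong candidates & Number $J$ & $S$ & $A$ & $O$ & $I(A;O|S)$\\
\midrule
Destination, \eqref{eq:absent} & $j'\ne j$ & $K-1$ & constant & $(U,X_1)$ & $Y$ & $I_1$\\
Relay, \eqref{eq:relay} & $(k',l')$ with $k'\ne k$ & $(K-1)L$ & $X_1$ & $X$ & $Y_1$ & $I_2$\\
Relay, \eqref{eq:relay} & $(k,l')$ with $l'\ne l$ & $L-1$ & $(U,X_1)$ & $X$ & $Y_1$ & $I_3$\\
Destination, \eqref{eq:present} & $l'\ne l$ & $L-1$ & $(U,X_1)$ & $(X,X_2)$ & $(Y,Y_2)$ & $I_4$\\
\bottomrule
\end{tabular}
\end{table*}

\subsubsection{Probability of error}
Fix the messages. Consider an \emph{ideal} system, in which every transmission and every decision uses the true indices in place of earlier estimates. Say that a decision \emph{fails} if some wrong candidate scores at least as high as the true one.

Represent each channel use as a function of its inputs and of independent noise, and run the real and ideal systems with the same codebook and noise. Suppose that no ideal decision fails. By forward induction on $b$, the real relay is always right, so the two systems have the same outputs. By backward induction all the $\tilde k_b$ are right, and then so are all the $\tilde l_b$. It is therefore enough to bound failures in the ideal system.

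In that system, fix $b$ and put $(j,k,l)=(k_{b-1},k_b,l_b)$. Over the random codebook and the noise,
\[
\big(\bm x_1(j),\bm u(j,k),\bm x(j,k,l),\bm x_2(l),\bm y^{(b)},\bm y_1^{(b)},\bm y_2^{(b+1)}\big)
\]
consists of $n$ independent copies of $(X_1,U,X,X_2,Y,Y_1,Y_2)$. (For $b=B$ the last entry is omitted, and only~\eqref{eq:absent} is used.) Given these four codewords, the listed outputs are independent of the rest of the codebook.

Table~\ref{tab:events} sorts all wrong candidates into four rows. Lemma~\ref{lem:rivals} applies to each row, for three reasons:
\begin{itemize}
\item A wrong candidate shares the words $\bm S$ with the true one. Its words $\bm A_t$ were generated from $\bm S$, with the law $P^n_{A|S}$, by randomness independent of the true words and the listed outputs.
\item Its score is $P^n(\bm O|\bm S,\bm A_t)$. In the last three rows this uses the chain $U\markov(X,X_1)\markov(Y,Y_1)$, and in the last row also the independence of $(X_2,Y_2)$ from the other variables.
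\item By~\eqref{eq:rates}, $J\le2^{n\theta I(A;O|S)}-1$.
\end{itemize}
Let $\delta_n$ be the largest of the four resulting bounds. By the union bound, which needs no independence between blocks, the probability that either decoder errs is at most $4B\delta_n$ for every message pair. The same holds on average over the messages, so some fixed codebook has both error probabilities at most $4B\delta_n$. As $B$ is fixed, this tends to zero when $N\to\infty$.

Thus $(\gamma R,\gamma R')$ is achievable. Letting $\gamma\to1$ gives $\mathcal R(C_1)\subseteq\mathcal C$.\done

\end{document}
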